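# A Short Proof of the Query Reduction for Finitely Valued Fuzzy Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgwardt, Mailis, Peñaloza, and Turhan showed that, for any t-norm on a finite chain, entailment of threshold and fuzzy conjunctive queries over a fuzzy $\mathcal{SROIN}$ ontology reduces to classical query entailment. We give a short proof of this theorem for their reduction, in which one rule for role inclusions has to be corrected. The proof has no separate soundness and completeness parts. Taking cuts is a bijection onto the nested classical interpretations, and the nontrivial translation rules are instances of one elementary lemma about truth degrees. The same lemma handles qualified number restrictions without additional role constructors. The resulting ontology has polynomial size if numbers are written in unary.

## 1 Introduction

Description Logics (DLs) describe an application domain by *concepts* (unary predicates), *roles* (binary predicates), and axioms that relate them. The DL $\mathcal{SROIQ}$ [10] underlies the ontology language OWL 2. For instance, the axiom

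$$\exists\mathsf{near}.\mathsf{Noisy}\sqsubseteq\mathsf{Disturbed}\tag{1}$$

says that whatever is near something noisy is disturbed. None of these three notions has a sharp boundary. Fuzzy DLs therefore let predicates hold to a *degree*, and combine degrees by a t-norm.

With finitely many degrees, reasoning can be delegated to a classical reasoner. The method, called *crispification*, replaces each fuzzy predicate $P$ by its *cuts* $P_{\ge d}$, the sets on which $P$ has degree at least $d$ [15, 4, 5]. Borgwardt, Mailis, Peñaloza, and Turhan [6] gave a crispification of polynomial size for arbitrary finite t-norms and the logic $\mathcal{SROIN}$, the fragment of $\mathcal{SROIQ}$ with unqualified number restrictions. Their main theorem [6, Theorem 16] states that it preserves entailment of two kinds of conjunctive queries (CQs).

Their proof first builds a fuzzy model from a classical one. It argues separately for the concept constructors, often once for each implication, and then goes through the axioms. It next builds a classical model from a fuzzy one, adapts the induction, and goes through the axioms again. We replace these arguments by one observation: an element of a finite ordered set belongs to an upward closed subset iff it lies above a minimal element of that subset. Once this is written out for the truth functions, the translation rules can be checked by substitution, in both directions at once.

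This paper makes two contributions.

- We give a short, self-contained proof of the query reduction of [6] for $\mathcal{SROIN}$ over any finite t-norm (Theorem 7), together with the accompanying consistency and size results. The reduction is theirs, apart from one necessary correction and some boundary conventions (Remark 2).
- We extend the theorem to qualified number restrictions by adding one translation rule. The classical ontology has polynomial size if numbers are written in unary (Corollary 8).

Section 2 fixes the logic and the queries. Section 3 treats ontologies and Section 4 treats queries. Section 5 discusses earlier work, and Section 6 concludes. Size estimates are in the appendix.

## 2 Preliminaries

We recall the setting of [6].

### 2.1 Finite Chains

Let $\mathscr C=\{0,\frac1{n-1},\dots,1\}$ with $n\ge2$, and let $d^+$ denote the successor of a degree $d<1$. We put $\sup\emptyset=0$ and $\inf\emptyset=1$.

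Fix a *t-norm* $\otimes$, that is, an associative, commutative, monotone operation on $\mathscr C$ with unit $1$. Its *residuum* $\Rightarrow$ is determined by

$$v\otimes d\le w\iff d\le(v\Rightarrow w).$$

It is antitone in $v$ and monotone in $w$, and $(v\Rightarrow w)=1$ iff $v\le w$. The *negation* $\ominus v:=v\Rightarrow0$ is antitone, and the *t-conorm* $v\oplus w:=1-((1-v)\otimes(1-w))$ is monotone.

### 2.2 The Fuzzy DL $\mathscr C$-$\mathcal{SROIN}$

Fix disjoint sets of individual, concept, and role names. An *interpretation* $\mathcal I$ has a nonempty domain $\Delta$. It maps individual names to elements of $\Delta$, concept names to functions $\Delta\to\mathscr C$, and role names to functions $\Delta^2\to\mathscr C$. We omit the superscript $\mathcal I$ when it is clear, and write $\bar x$ for an element or a pair, as appropriate.

A *role* is a role name, the inverse of a role name, or the universal role $u$. We set $(r^-)^-=r$ and $u^-=u$. *Concepts* are built from concept names as in Table 1, where $C,D$ are concepts, $r$ is a role, and the $o_i$ are individual names.

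**Table 1.** Semantics of roles and concepts.

| Expression | Value at $x$, or at $(x,y)$ |
|---|---|
| $\top,\ \bot,\ u$ | $1,\ 0,\ 1$ |
| $r^-$ | $r(y,x)$ |
| $\exists r.\mathrm{Self}$ | $r(x,x)$ |
| $\{d_1/o_1,\dots,d_m/o_m\}$ | $\sup\{d_i: o_i^{\mathcal I}=x\}$ |
| ${\ge}m\,r$ | $\sup_{y_1,\dots,y_m\text{ distinct}}\ \inf_i r(x,y_i)$ |
| $C\sqcap D$ | $C(x)\otimes D(x)$ |
| $C\sqcup D$ | $C(x)\oplus D(x)$ |
| $\exists r.C$ | $\sup_y\,(r(x,y)\otimes C(y))$ |
| $\forall r.C$ | $\inf_y\,(r(x,y)\Rightarrow C(y))$ |
| $\neg C$ | $\ominus C(x)$ |

A *role chain* is a nonempty sequence of roles. For $m\ge2$ its value is

$$(r_1\dots r_m)(x,z)=\sup_y\,\big((r_1\dots r_{m-1})(x,y)\otimes r_m(y,z)\big).$$

An *ontology* is a finite set of axioms of the following kinds.

- *Assertions* $\langle E(\bar a)\ge d\rangle$ with $d>0$, $\langle E(\bar a)\le d\rangle$ with $d<1$, $a=b$, and $a\ne b$. Here $E$ is a concept or a role, applied to individual names. An assertion holds if the displayed comparison is true in $\mathcal I$.
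- *Inclusions* $\langle E\sqsubseteq F\ge d\rangle$ with $d>0$, where $E,F$ are concepts, or $E$ is a role chain and $F$ a role. An inclusion holds if $\inf_{\bar x}(E(\bar x)\Rightarrow F(\bar x))\ge d$. For $d=1$ we write $E\sqsubseteq F$; this means $E\le F$ pointwise.
- *Role properties* $\mathrm{ref}(r)$, $\mathrm{irr}(r)$, $\mathrm{dis}(r,s)$, and $\mathrm{asy}(r)$. For all $x,y$, they require, respectively, $r(x,x)=1$; $r(x,x)=0$; $r(x,y)=0$ or $s(x,y)=0$; and $r(x,y)=0$ or $r(y,x)=0$.

A *model* of an ontology satisfies all its axioms. Classical $\mathcal{SROIN}$ is the case $n=2$, with functions read as sets and $\langle r(a,b)\le0\rangle$ written $\neg r(a,b)$.

We regard ${\le}m\,r$, $\mathrm{trans}(r)$, and $\mathrm{sym}(r)$ as abbreviations for $\neg({\ge}(m+1)\,r)$, $rr\sqsubseteq r$, and $r\sqsubseteq r^-$. This agrees with both their semantics and their translation in [6]. As in the theorem of [6], the restrictions on roles that ensure decidability play no part, and we impose them on neither logic.

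### 2.3 Conjunctive Queries

An *atom* has the form $P(\bar t)$ or $t\approx t'$, where $P$ is a concept or role name and the terms are variables or individual names. An assignment $\pi$ of domain elements to the variables gives each atom $\alpha$ a degree $\alpha(\pi)$. An equality has degree $1$ if it is true and $0$ otherwise.

- A *threshold CQ* is a list $q_{\mathsf t}=(\alpha_1\ge d_1,\dots,\alpha_k\ge d_k)$. It holds in $\mathcal I$ if some $\pi$ satisfies $\alpha_i(\pi)\ge d_i$ for all $i$.
- A *fuzzy CQ* is a list $q_{\mathsf f}=(\alpha_1,\dots,\alpha_k)$. The statement $q_{\mathsf f}\ge d$ holds in $\mathcal I$ if some $\pi$ satisfies $\bigotimes_i\alpha_i(\pi)\ge d$.

Such a $\pi$ is a *match*. A classical CQ holds if some assignment makes all its atoms true, and a union of CQs holds if one of its members does. We write $\mathcal O\models q$ if $q$ holds in every model of $\mathcal O$. Answers to queries with distinguished variables are defined by entailment of their Boolean instances, so it suffices to treat the Boolean queries above.

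## 3 Reduction to Classical Ontologies

The reduction first gives names to subexpressions and then replaces all expressions by their cuts.

### 3.1 Normalization

The right-hand side of an inclusion and the concept in a $\ge$-assertion are *positive*. The left-hand side of an inclusion and the concept in a $\le$-assertion are *negative*. Subconcepts and prefixes of role chains inherit this polarity, except that $\neg$ reverses it.

A *renaming step* picks an occurrence $E$ of a concept, or of the prefix $r_1r_2$ of a longer chain, and replaces it by a new name $P_E$ reserved for $E$. It adds $P_E\sqsubseteq E$ if the occurrence is positive, and $E\sqsubseteq P_E$ if it is negative. Each normalization rule of [6, Table 4] consists of one or two such steps.

**Proposition 1.** *Let $\mathcal O'$ arise from $\mathcal O$ by renaming steps. Every model of $\mathcal O'$ is a model of $\mathcal O$. Every model of $\mathcal O$ becomes a model of $\mathcal O'$ under a suitable interpretation of the new names.*

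*Proof.* By monotonicity, a true axiom stays true if the value of a positive occurrence is raised or that of a negative occurrence is lowered. The added inclusion ensures that putting $E$ back for $P_E$ is such a change. For the second claim, give each $P_E$, in order of introduction, the value of $E$. ∎

### 3.2 The Translation

For $d>0$ we use the following notation from [6].

- For $\circ\in\{\otimes,\oplus\}$, the set $\circ^-(d)$ consists of the minimal elements of $\{(v,w):v\circ w\ge d\}$ in the componentwise order.
- The set ${\Rightarrow^-}(d)$ consists of the minimal elements of $\{(v,w):(v\Rightarrow w)<d\}$ in the componentwise order with the *second component reversed*.
- $\ominus^-(d):=\max\{v:\ominus v\ge d\}$.

For each concept or role name $P$ and each $d>0$, take a classical name $P_{\ge d}$. Table 2 extends this to a classical expression $E_{\ge d}$ for every concept or role $E$, which is called $\rho(E,\ge d)$ in [6]. We put $C_{\ge0}:=\top$, $r_{\ge0}:=u$, and $E_{>d}:=E_{\ge d^+}$. All strict cuts in the table are defined, since $(v\Rightarrow1)=1$ and $\ominus1=0$.

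**Table 2.** Cuts for $d>0$, and translation of axioms.

| $E$ | $E_{\ge d}$ |
|---|---|
| $\top,\ \bot,\ u$ | unchanged |
| $r^-$ | $(r_{\ge d})^-$ |
| $\exists r.\mathrm{Self}$ | $\exists r_{\ge d}.\mathrm{Self}$ |
| $\{d_1/o_1,\dots,d_m/o_m\}$ | $\{o_i:d_i\ge d\}$, read as $\bot$ if empty |
| ${\ge}m\,r$ | ${\ge}m\,r_{\ge d}$ |
| $C\sqcap D$ | $\bigsqcup_{(e,f)\in\otimes^-(d)}(C_{\ge e}\sqcap D_{\ge f})$ |
| $C\sqcup D$ | $\bigsqcup_{(e,f)\in\oplus^-(d)}(C_{\ge e}\sqcap D_{\ge f})$ |
| $\exists r.C$ | $\bigsqcup_{(e,f)\in\otimes^-(d)}\exists r_{\ge e}.C_{\ge f}$ |
| $\forall r.C$ | $\mathop{\sqcap}_{(e,f)\in{\Rightarrow^-}(d)}\forall r_{\ge e}.C_{>f}$ |
| $\neg C$ | $\neg(C_{>\ominus^-(d)})$ |

| Axiom $\beta$ | $\kappa(\beta)$ |
|---|---|
| $a=b,\ a\ne b$ | unchanged |
| $\langle E(\bar a)\ge d\rangle,\ \langle E(\bar a)\le d\rangle$ | $E_{\ge d}(\bar a),\ \neg E_{>d}(\bar a)$ |
| $\mathrm{ref}(r),\ \mathrm{irr}(r)$ | $\mathrm{ref}(r_{\ge1}),\ \mathrm{irr}(r_{>0})$ |
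| $\mathrm{dis}(r,s),\ \mathrm{asy}(r)$ | $\mathrm{dis}(r_{>0},s_{>0}),\ \mathrm{asy}(r_{>0})$ |
| $\langle E\sqsubseteq F\ge d\rangle$ for two concepts or two roles | all $E_{\ge e}\sqsubseteq F_{>f}$ with $(e,f)\in{\Rightarrow^-}(d)$ |
| $\langle r_1r_2\sqsubseteq s\ge d\rangle$ | all $(r_1)_{\ge e}(r_2)_{\ge f}\sqsubseteq s_{>h}$ with $(e,g)\in{\Rightarrow^-}(d)$ and $(f,h)\in{\Rightarrow^-}(g^+)$ |

If all role chains in $\mathcal O$ have length at most two, let $\kappa(\mathcal O)$ consist of the translations of its axioms and the *nesting axioms* $P_{>d}\sqsubseteq P_{\ge d}$, for all concept and role names $P$ and all $0<d<1$.

**Remark 2.** Table 2 is [6, Table 7] with one correction. There, an inclusion $r\sqsubseteq s$ is first padded to $ru\sqsubseteq s$. As $u$ is the universal role, this is unsound: already for $n=2$, the translation of $\{r\sqsubseteq s,\ r(a,b)\}$ would entail $s_{\ge1}(a,a)$. We translate such inclusions like concept inclusions. We also make three boundary cases explicit. A threshold $0$ imposes no condition, equality atoms are their own cuts at positive degrees, and a nominal takes the largest applicable degree when several of its names denote the same element.

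### 3.3 Correctness

The following lemma speaks only about degrees, and it accounts for all the nontrivial rows of Table 2.

**Lemma 3.** *Let $d>0$ and $v\in\mathscr C$, and let $(v_i,w_i)$ be any family of pairs of degrees.*

- **(a)** *$\sup_i v_i\ge d$ iff some $v_i\ge d$, and $\inf_i v_i\ge d$ iff all $v_i\ge d$.*
- **(b)** *For $\circ\in\{\otimes,\oplus\}$: $\sup_i(v_i\circ w_i)\ge d$ iff, for some $(e,f)\in\circ^-(d)$ and some $i$, both $v_i\ge e$ and $w_i\ge f$.*
- **(c)** *$\inf_i(v_i\Rightarrow w_i)\ge d$ iff, for all $(e,f)\in{\Rightarrow^-}(d)$ and all $i$, $v_i\ge e$ implies $w_i>f$.*
- **(d)** *$\ominus v\ge d$ iff not $v>\ominus^-(d)$.*

*Proof.* Part (a) holds because $\mathscr C$ is a finite chain, and (d) because $\ominus$ is antitone. By (a), the left side of (b) says that some $(v_i,w_i)$ lies in $\{(v,w):v\circ w\ge d\}$. The left side of (c) says that none lies in $\{(v,w):(v\Rightarrow w)<d\}$. Each of these finite sets is upward closed in the order chosen for it in Section 3.2, so a pair lies in it iff it is above one of its minimal elements $(e,f)$. In (b), "above" means $v_i\ge e$ and $w_i\ge f$. In (c), it means $v_i\ge e$ and $w_i\le f$. ∎

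For a fuzzy interpretation $\mathcal I$, let $\mathcal I_{\mathsf c}$ be the classical interpretation with the same domain and individuals in which $P_{\ge d}$ denotes $\{\bar x:P^{\mathcal I}(\bar x)\ge d\}$.

**Theorem 4.** *Let $\mathcal O$ be a $\mathscr C$-$\mathcal{SROIN}$ ontology whose role chains have length at most two. Then $\mathcal I\mapsto\mathcal I_{\mathsf c}$ is a bijection from the models of $\mathcal O$ onto the classical models of $\kappa(\mathcal O)$.*

*Proof.* The map $v\mapsto\{d:0<d\le v\}$ is a bijection from $\mathscr C$ onto the downward closed subsets of $\mathscr C\setminus\{0\}$. Applying it to every name and tuple shows that $\mathcal I\mapsto\mathcal I_{\mathsf c}$ is a bijection from all fuzzy interpretations onto the models of the nesting axioms. It therefore suffices to fix an arbitrary $\mathcal I$ and show that it satisfies an axiom $\beta$ iff $\mathcal I_{\mathsf c}$ satisfies $\kappa(\beta)$. We evaluate fuzzy expressions in $\mathcal I$ and cuts in $\mathcal I_{\mathsf c}$.

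*Concepts and roles.* We show by induction on $E$ that, for all $d$ and $\bar x$,

$$E(\bar x)\ge d\iff\bar x\in E_{\ge d}.\tag{2}$$

Both sides hold if $d=0$, so let $d>0$. For names and for $\top,\bot,u$, the claim holds by definition. The expressions $r^-$ and $\exists r.\mathrm{Self}$ only rearrange the arguments of $r$. In the remaining cases, apply Lemma 3 to the value given in Table 1:

| $E$ | Part | Applied to |
|---|---|---|
| nominal | (a) | the $d_i$ with $o_i^{\mathcal I}=x$ |
| ${\ge}m\,r$ | (a) | the supremum, then the infimum |
| $C\sqcap D,\ C\sqcup D$ | (b) | the single pair $(C(x),D(x))$ |
| $\exists r.C$ | (b) | $(r(x,y),C(y))_{y\in\Delta}$ |
| $\forall r.C$ | (c) | $(r(x,y),C(y))_{y\in\Delta}$ |
| $\neg C$ | (d) | $C(x)$ |

By induction, each resulting threshold test on a subexpression can be replaced by membership in its cut. This gives exactly the classical meaning of $x\in E_{\ge d}$. For $\forall r.C$, for example, it gives: for all $(e,f)\in{\Rightarrow^-}(d)$ and all $y$, if $(x,y)\in r_{\ge e}$ then $y\in C_{>f}$.

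*Axioms.* The assertions $a=b$ and $a\ne b$ are unaffected. The other assertions and the role properties already consist of threshold tests, since $v\le d$ is the negation of $v\ge d^+$, while $v=0$ means $v\le0$ and $v=1$ means $v\ge1$. So (2) turns them into their translations. For an inclusion between two concepts or two roles, apply (c) to $(E(\bar x),F(\bar x))_{\bar x}$ and then use (2).

Finally, by residuation, $\langle r_1r_2\sqsubseteq s\ge d\rangle$ says that $r_1(x,y)\otimes r_2(y,z)\otimes d\le s(x,z)$ for all $x,y,z$, that is,

$$\inf_{x,y,z}\big(r_1(x,y)\Rightarrow(r_2(y,z)\Rightarrow s(x,z))\big)\ge d.$$

Apply (c) to the outer implication and then to the inner one. The condition becomes: for all $(e,g)\in{\Rightarrow^-}(d)$, all $(f,h)\in{\Rightarrow^-}(g^+)$, and all $x,y,z$, if $r_1(x,y)\ge e$ and $r_2(y,z)\ge f$, then $s(x,z)>h$. By (2), this is the last row of Table 2. ∎

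For an arbitrary ontology $\mathcal O$, a *crispification* is any $\mathcal O_{\mathsf c}=\kappa(\mathcal O')$, where $\mathcal O'$ arises from $\mathcal O$ by renaming steps and has role chains of length at most two. Subject to Remark 2, the ontology constructed in [6] is one of these. By Proposition 1 and Theorem 4, $\mathcal O$ has a model iff $\mathcal O_{\mathsf c}$ does, which is [6, Theorem 12].

To bound the size, call a concept *complex* if it is not a name, $\top$, or $\bot$. An ontology is *normalized* if its role chains have length at most two, its assertions contain no complex concept, and each concept inclusion contains at most one occurrence of a complex concept (counting ${\le}m\,r$ as one). The next bound, due to [6], is proved in Appendix A.

**Lemma 5.** *Renaming steps turn every $\mathscr C$-$\mathcal{SROIN}$ ontology $\mathcal O$ into a normalized ontology of size $O(|\mathcal O|)$. If $\mathcal O'$ is normalized, then $\kappa(\mathcal O')$, taken over the names occurring in $\mathcal O'$, has size $O(n^2|\mathcal O'|)$.*

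**Example 6.** Let $\mathscr C=\{0,\frac12,1\}$ and $v\otimes w=\max(v+w-1,0)$. Then ${\Rightarrow^-}(1)=\{(\frac12,0),(1,\frac12)\}$, $\otimes^-(\frac12)=\{(\frac12,1),(1,\frac12)\}$, and $\otimes^-(1)=\{(1,1)\}$. Axiom (1) becomes

$$\begin{aligned}
\exists\mathsf{near}_{\ge1/2}.\mathsf{Noisy}_{\ge1}\sqcup\exists\mathsf{near}_{\ge1}.\mathsf{Noisy}_{\ge1/2}&\sqsubseteq\mathsf{Disturbed}_{\ge1/2},\\
\exists\mathsf{near}_{\ge1}.\mathsf{Noisy}_{\ge1}&\sqsubseteq\mathsf{Disturbed}_{\ge1}.
\end{aligned}$$

## 4 Conjunctive Query Answering

Since the models correspond one to one, a query need only be compared with its translation in a single pair $\mathcal I,\mathcal I_{\mathsf c}$.

### 4.1 Translating the Queries

To obtain the classical CQ $\kappa(q_{\mathsf t})$, delete all atoms with threshold $0$. Then replace $P(\bar t)\ge d$ by $P_{\ge d}(\bar t)$ and $(t\approx t')\ge d$ by $t\approx t'$. For $q_{\mathsf f}=(\alpha_1,\dots,\alpha_k)$, let $\kappa(q_{\mathsf f},\ge d)$ be the union of the CQs

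$$\kappa(\alpha_1\ge d_1,\dots,\alpha_k\ge d_k)\qquad\text{with }d_1\otimes\dots\otimes d_k\ge d.$$

**Theorem 7** ([6, Theorem 16]). *Let $\otimes$ be any t-norm on the finite chain $\mathscr C$, and let $\mathcal O_{\mathsf c}$ be a crispification of a $\mathscr C$-$\mathcal{SROIN}$ ontology $\mathcal O$. Let $q_{\mathsf t}$ be a threshold CQ and $q_{\mathsf f}$ a fuzzy CQ, neither using the new names introduced by renaming, and let $d\in\mathscr C$. Then*

1. *$\mathcal O\models q_{\mathsf t}$ iff $\mathcal O_{\mathsf c}\models\kappa(q_{\mathsf t})$;*
2. *$\mathcal O\models q_{\mathsf f}\ge d$ iff $\mathcal O_{\mathsf c}\models\kappa(q_{\mathsf f},\ge d)$.*

*Proof.* By the definition of $\mathcal I_{\mathsf c}$, a threshold CQ has the same matches in $\mathcal I$ as its translation has in $\mathcal I_{\mathsf c}$. Moreover, $\pi$ is a match for $q_{\mathsf f}\ge d$ iff it is a match for some $(\alpha_1\ge d_1,\dots,\alpha_k\ge d_k)$ with $\bigotimes_i d_i\ge d$. For "only if" take $d_i=\alpha_i(\pi)$, and for "if" use monotonicity of $\otimes$. So in both cases the query holds in $\mathcal I$ iff its translation holds in $\mathcal I_{\mathsf c}$.

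Write $\mathcal O_{\mathsf c}=\kappa(\mathcal O')$. By Proposition 1, $\mathcal O$ entails the query iff $\mathcal O'$ does. By Theorem 4, as $\mathcal I$ ranges over the models of $\mathcal O'$, the interpretation $\mathcal I_{\mathsf c}$ ranges over the models of $\mathcal O_{\mathsf c}$. ∎

Only monotonicity was used of the function that combines the degrees of the atoms. The proof therefore also covers the scoring queries of [6, Section 4.3], in which any monotone function $\mathscr C^k\to\mathbb R$ takes this role.

### 4.2 Adding Qualified Number Restrictions

The logic $\mathscr C$-$\mathcal{SROIQ}$ also has the concepts ${\ge}m\,r.C$, with value

$$\sup_{y_1,\dots,y_m\text{ distinct}}\ \inf_i\,\big(r(x,y_i)\otimes C(y_i)\big),$$

and their duals ${\le}m\,r.C:=\neg({\ge}(m+1)\,r.C)$. A polynomial reduction of these concepts without non-standard role constructors is left open in [6, Section 7]. Lemma 3 provides one when numbers are written in unary.

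For $d>0$, list $\otimes^-(d)$ as $(e_1,f_1),\dots,(e_k,f_k)$ with $f_1<\dots<f_k$. The pairs are incomparable, so $e_1>\dots>e_k$. Put $B_j:=C_{\ge f_j}\sqcap\neg(C_{\ge f_{j+1}})$ for $j<k$ and $B_k:=C_{\ge f_k}$, and add to Table 2 the rule

$$({\ge}m\,r.C)_{\ge d}:=\bigsqcup_{m_1+\dots+m_k=m}\big({\ge}m_1\,r_{\ge e_1}.B_1\sqcap\dots\sqcap{\ge}m_k\,r_{\ge e_k}.B_k\big),\tag{3}$$

where the $m_j$ are nonnegative integers.

**Corollary 8.** *With rule (3), Theorems 4 and 7 hold for $\mathscr C$-$\mathcal{SROIQ}$, with classical $\mathcal{SROIQ}$ as the target. If numbers are written in unary, auxiliary concept names make the size of the ontology in Theorem 7 polynomial in $|\mathcal O|$ and $n$, apart from nesting axioms for names that do not occur in $\mathcal O'$.*

*Proof.* The new constructor is monotone in $C$, so Proposition 1 still holds, and only (2) needs another case. By Lemma 3(a), $({\ge}m\,r.C)(x)\ge d$ iff the set $W=\{y:r(x,y)\otimes C(y)\ge d\}$ has at least $m$ elements. By (b), $y\in W$ iff $r(x,y)\ge e_j$ and $C(y)\ge f_j$ for some $j$. Since the $e_j$ decrease, we may take the largest $j$ with $C(y)\ge f_j$. By induction, $W$ is thus the disjoint union of the sets $\{y\in B_j:(x,y)\in r_{\ge e_j}\}$. Rule (3) says that their sizes add up to at least $m$. The size bound is proved in Appendix B. ∎

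## 5 Related Work

Crispification of DLs goes back to Straccia [15]. Bobillo and Straccia developed it for finite Łukasiewicz chains [4] and further finite t-norms [5]. Qualified number restrictions under Gödel and Zadeh semantics are treated in [3], and [7] surveys the area. The closest work is [6], from which we take the normalization, the translations of ontologies and queries, the correspondence between interpretations, the invariant (2), and the size estimate. Our part is the uniform verification through Lemma 3, together with rule (3). That rule uses the familiar device of counting successors in disjoint classes. For fuzzy DL-Lite, Pasi and Peñaloza [13] give a different reduction of query answering, specific to the Gödel t-norm.

The ingredients of our proof are classical. Representing a fuzzy set by its nested cuts is standard [11]. Lemma 3(b) is a finite counterpart of Nguyen's description of cuts under the extension principle [12], which Fullér and Keresztfalvi generalized to t-norms [8]. Reading threshold tests as classical atoms is known from signed clause logic [2]. Renaming by polarity is due to Plaisted and Greenbaum [14], and Hähnle [9] carried it over to finitely valued logics. Badia, Caicedo, and Noguera [1] also work with a translation at the level of models, using one classical formula per truth value, for finitely valued modal logics on crisp frames.

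## 6 Conclusions and Future Work

For t-norms on finite chains, the corrected query reduction of [6] follows from the encoding of a degree by its thresholds and the description of upward closed sets by their minimal elements. One induction and one pass through the axioms establish both directions, and one more case covers qualified number restrictions.

Our bound for that case is not polynomial when numbers are written in binary. We have also not examined when the translation preserves the regularity conditions on role inclusions, which classical decision procedures require.

## Appendix

The size of an ontology is its number of symbols. A name or degree counts as one symbol, and so does a number unless unary notation is specified.

### A Proof of Lemma 5

While some axiom is not normalized, rename an innermost complex concept in it (treating ${\le}m\,r$ as a unit), or the prefix $r_1r_2$ of its chain. The added axiom is normalized, the old axiom loses a constructor or a role, and the total size grows by a constant. Hence at most $|\mathcal O|$ steps are needed, and the result has size $O(|\mathcal O|)$.

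Two pairs with the same first component are comparable. Each of $\otimes^-(d)$, $\oplus^-(d)$, and ${\Rightarrow^-}(d)$ therefore has at most $n$ elements. A normalized concept inclusion thus yields at most $n$ inclusions, each larger by a factor $O(n)$. A role inclusion yields at most $n^2$ axioms of bounded size, and any other axiom yields one. Each name contributes $n-2$ nesting axioms. The total is $O(n^2|\mathcal O'|)$. ∎

### B The Size Bound in Corollary 8

Normalize as in Appendix A, so that the filler $C$ in (3) is a name, $\top$, or $\bot$. For each restriction ${\ge}m\,r.C$ and each $d>0$, put $G_{0,0}:=\top$ and $G_{0,l}:=\bot$ for $l>0$. For $1\le j\le k$ and $0\le l\le m$, introduce a new classical concept name with the definition

$$G_{j,l}\equiv\bigsqcup_{i=0}^{l}\big(G_{j-1,l-i}\sqcap{\ge}i\,r_{\ge e_j}.B_j\big),$$

where $\equiv$ abbreviates two inclusions. By induction on $j$, the name $G_{j,l}$ holds at $x$ iff the first $j$ successor counts in (3) add up to at least $l$. So $G_{k,m}$ can replace the right-hand side of (3).

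The definitions are acyclic. Every interpretation of the other names therefore has exactly one extension that satisfies them, and entailment of the translated queries is unchanged. As $k\le n$, the definitions contain $O(n^2(m+1)^2)$ disjuncts per restriction, over all $d$. Together with the count in Appendix A, this is polynomial in $n$ and $|\mathcal O|$ when $m$ is written in unary. ∎

## References

1. G. Badia, X. Caicedo, C. Noguera. Frame definability in finitely-valued modal logics. arXiv:2206.12953, 2022.
2. B. Beckert, R. Hähnle, F. Manyà. Transformations between signed and classical clause logic. In *Proc. ISMVL*, 1999.
3. F. Bobillo, M. Delgado, J. Gómez-Romero, U. Straccia. Joining Gödel and Zadeh fuzzy logics in fuzzy description logics. *Int. J. Uncertainty, Fuzziness and Knowledge-Based Systems* 20, 2012.
4. F. Bobillo, U. Straccia. Reasoning with the finitely many-valued Łukasiewicz fuzzy description logic SROIQ. *Information Sciences* 181, 2011.
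5. F. Bobillo, U. Straccia. Finite fuzzy description logics and crisp representations. In *Uncertainty Reasoning for the Semantic Web II*, Springer, 2013.
6. S. Borgwardt, T. Mailis, R. Peñaloza, A.-Y. Turhan. Answering fuzzy conjunctive queries over finitely valued fuzzy ontologies. *Journal on Data Semantics* 5, 2016. Numbering follows arXiv:1508.02626.
7. S. Borgwardt, R. Peñaloza. Fuzzy description logics – a survey. In *Proc. SUM*, 2017.
8. R. Fullér, T. Keresztfalvi. On generalization of Nguyen's theorem. *Fuzzy Sets and Systems* 41, 1991.
9. R. Hähnle. Short conjunctive normal forms in finitely valued logics. *Journal of Logic and Computation* 4, 1994.
10. I. Horrocks, O. Kutz, U. Sattler. The even more irresistible SROIQ. In *Proc. KR*, 2006.
11. C. V. Negoita, D. A. Ralescu. Representation theorems for fuzzy concepts. *Kybernetes* 4, 1975.
12. H. T. Nguyen. A note on the extension principle for fuzzy sets. *J. Mathematical Analysis and Applications* 64, 1978.
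13. G. Pasi, R. Peñaloza. Answering fuzzy queries over fuzzy DL-Lite ontologies. arXiv:2111.11779, 2021.
14. D. A. Plaisted, S. Greenbaum. A structure-preserving clause form translation. *Journal of Symbolic Computation* 2, 1986.
15. U. Straccia. Transforming fuzzy description logics into classical description logics. In *Proc. JELIA*, 2004.
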